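# Repulsive $g$-Priors for Regression Mixtures Escape the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

For a mixture of linear regressions with $p$ bounded covariates, Hayashida and Sugasawa (2025) obtain the posterior contraction rate $(\log n)^t/\sqrt n$, with $t>p$, under a repulsive $g$-prior. Such a rate carries no information once $p$ is of order $\log n$. We prove that the same posterior contracts in Hellinger distance at the rate $(p/n)^{1/4}$, up to a logarithmic factor. The bound holds for every $p\le n$, every fixed or random design and every mixing distribution with a sub-Gaussian linear predictor. Minimax lower bounds show that the exponent $1/4$ is optimal, and that for strong signals the rate is optimal up to a constant. We obtain corresponding results under moment conditions. The posterior attains a nearly parametric rate on all designs when $p=o(\log n)$, and no estimator does so otherwise. For fixed $p$, we reduce the exponent $t$ to $p/2+1$.

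**Key words**: high-dimensional regression; minimax rate; nonparametric Bayes; posterior contraction

## 1 Introduction

A regression mixture describes a population whose members respond differently to the same covariates. With independent priors on the components, a Bayesian fit tends to contain near duplicates, and repulsive priors were designed to suppress them (Petralia et al., 2012; Xie and Xu, 2020). Hayashida and Sugasawa (2025), abbreviated HS below, brought this idea to regression by combining it with Zellner's $g$-prior. Their Theorem 3 gives the contraction rate

$$(\log n)^t/\sqrt n,\qquad t>p+(\alpha+2)/4, \tag{1}$$

for a fixed number $p$ of bounded covariates and a sub-Gaussian mixing distribution.

The rate (1) deteriorates exponentially in $p$. Even if the constants are ignored, it exceeds one when $p\ge\log n/(2\log\log n)$. The cause is the moment matching in the proof, which needs a number of components exponential in $p$. It is therefore unclear whether an arbitrary regression mixture can be learned with more than a handful of covariates.

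We show that it can, and that the repulsive $g$-prior does so at nearly the best possible rate. Its posterior risk in squared Hellinger distance is at most $\sqrt{p/n}$ times a logarithmic factor, with a constant free of $p$ and of the design. We assume no sparsity, no bound on the covariates or on the true number of components, and no separation. We complement this with minimax lower bounds, which also locate the end of the nearly parametric regime at $p\asymp\log n$.

The explanation is that the response is one-dimensional. If it mostly lies in $[-T,T]$, then $N$ components drawn from the true mixing distribution, together with a few auxiliary ones, have Kullback–Leibler error $O(T/N)$ whatever the value of $p$. Each component costs about $p$ in log prior mass. Balancing $T/N$ against $Np/n$ gives $\sqrt{Tp/n}$.

Among earlier results, the closest is that of Jiang and Guntuboyina (2021). They bound the squared Hellinger risk of the nonparametric maximum likelihood estimator by $C_p(\log n)^{p+1}/n$, for a known variance and bounded coefficients and covariates. For Gaussian location mixtures in $\mathbb R^d$, the exact rate is $(\log n)^d/n$ (see Wang and Li, 2026). Posterior theory in fixed dimension is developed by Do et al. (2022), Bariletto et al. (2026) and Hayashida and Sugasawa (2026). Shen and Ghosal (2016) allow many covariates when only a few are active. Cao et al. (2027) learn finite regression mixtures with Gaussian covariates in polynomial time, without optimizing the sample size.

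Our proofs use several known ideas. Approximation by sampling is due to Maurey (Pisier, 1981). It underlies the risk bounds of Barron (1994) for neural networks, and those of Li and Barron (1999), Rakhlin et al. (2005) and Chong et al. (2024) for mixtures. These mixture bounds require densities bounded below or a compact domain, and do not concern posteriors. We bound the marginal likelihood by the resolvability method (Barron, 1998), and adapt the moment matching of Ghosal and van der Vaart (2001) when $p$ is small. Our lower bound for Gaussian covariates uses nearly orthogonal ridge functions, following Klusowski and Barron (2017).

Section 2 describes the model and the prior, Section 3 states the results, and Section 4 discusses what remains open. All proofs are in the Supplementary Material.

## 2 Repulsive $g$-Priors

### 2.1 Model settings

Let $1\le p\le n$, let $V=[\underline\sigma^2,\overline\sigma^2]$ with $0<\underline\sigma<\overline\sigma<\infty$, and put $\Theta=\mathbb R^p\times V$. A probability measure $F$ on $\Theta$ defines the conditional density

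$$f_F(y\mid x)=\int\phi(y;x^\top\beta,\sigma^2)\,dF(\beta,\sigma^2),$$

where $\phi(\cdot;\mu,\sigma^2)$ is the $N(\mu,\sigma^2)$ density. Given $X=(x_1,\dots,x_n)^\top$, the responses $y_i$ are independent with densities $f_0(\cdot\mid x_i)$, where $f_0=f_{F_0}$.

The covariates are either fixed, with empirical distribution $Q$, or independent draws from a distribution $Q$. We say that the design *has an intercept* if $x^\top\beta^\circ=1$ holds $Q$-almost surely for some $\beta^\circ$. The loss is

$$d^2(f,f')=\iint\left\{\sqrt{f(y\mid x)}-\sqrt{f'(y\mid x)}\right\}^2dy\,dQ(x).$$

### 2.2 Prior and posterior risk

Let $\Sigma=(X^\top X)^{-1}$, read as the Moore–Penrose inverse if necessary. The prior $\Pi$ generates $F=\sum_{k=1}^K\omega_k\delta_{(\beta_k,\sigma_k^2)}$ with $K\sim p_K$ and $\omega\mid K\sim\mathcal D(\alpha,\dots,\alpha)$. Given $K$, the components are independent of $\omega$ and have the law

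$$\frac{h_K(\beta_1,\dots,\beta_K)}{Z_K}\prod_{k=1}^KN(d\beta_k;0,g\sigma_k^2\Sigma)\,p_\sigma(\sigma_k^2)\,d\sigma_k^2,$$

where $Z_K$ is the normalizing constant, $h_1=1$, and

$$h_K=\min_{k<k'}G\{(\beta_k-\beta_{k'})^\top A(\beta_k-\beta_{k'})\}.$$

Here $G$ maps $[0,\infty)$ to $[0,1]$, and $A$ is positive semidefinite and may depend on $X$. HS define their prior with $A=g\Sigma$ and use $A=X^\top X/g$ in part of their analysis. We cover both choices.

We study the posterior risk

$$\mathcal R_n(F_0)=\mathbb E\int d^2(f_F,f_0)\,\Pi(dF\mid y,X).$$

If $\mathcal R_n\le C\epsilon_n^2$, then $\mathbb E\,\Pi(d>M\epsilon_n\mid y,X)\le C/M^2$. The posterior then contracts at rate $\epsilon_n$ in Hellinger distance, and hence in $L^1$. By convexity, the posterior mean density also has risk at most $C\epsilon_n^2$.

## 3 Theoretical Properties

### 3.1 Assumptions

The truth is restricted only through its linear predictor. For $R\ge1$ and $s>2$, define

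$$\mathcal G(R)=\left\{F:\iint e^{(x^\top\beta/R)^2}dF\,dQ\le2\right\},\qquad \mathcal M_s(R)=\left\{F:\iint|x^\top\beta|^sdF\,dQ\le R^s\right\}.$$

We impose the following conditions on the prior, for some constant $\kappa\ge2$.

**B1.** $\alpha\in(0,1]$, and $p_\sigma$ is a density on $V$ with $p_\sigma\ge1/\kappa$.

**B2.** $p_K(K)\ge\exp(-\kappa K\log K)$ for all $K\ge\kappa$.

**B3.** With $\lambda=g\operatorname{tr}(A\Sigma)$, one of the following holds almost surely:

- (i) $G$ is nondecreasing, concave and positive on $(0,\infty)$, and $\lambda>0$;
- (ii) $G(t)\ge\min(t,1)/\kappa$ for all $t$, and $\lambda\ge1/\kappa$.

**B4.** $g\ge n/p$ and $g\ge nR^2/(\kappa p)$.

Conditions B1 and B2 follow from Assumptions A6, A9 and A10 of HS. Condition B3(i) covers $G(t)=t/(t+g_0)$ for every $g_0>0$, as well as $G\equiv1$, for both choices of $A$ and every $X\ne0$. Condition B3(ii) covers their general Assumption A2 when the covariates are bounded and $g\ge n$. Condition B4 holds for their choice $g=n$ whenever $R^2\le\kappa p$. Finally, their proof of (1) uses sub-Gaussian coefficients and bounded covariates, which together give $F_0\in\mathcal G(R)$ for some $R$.

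Throughout, we write

$$\ell=\log(eg).$$

Unless stated otherwise, the positive constants $c$ and $C$ depend only on $\kappa,\alpha,\underline\sigma,\overline\sigma$, and on the exponents $s$ and $a$ where these occur.

### 3.2 Contraction rates

Our main result holds for all sample sizes and all designs.

**Theorem 1.** *Assume B1–B4.*

*(a) Let $F_0\in\mathcal G(R)$. If the design has an intercept, then*

$$\mathcal R_n(F_0)\le C\left(\frac{Rp\,\ell^{3/2}}{n}\right)^{1/2}.$$

*Without an intercept, $\mathcal R_n(F_0)\le C(R^3p\,\ell^{5/2}/n)^{1/2}$.*

*(b) Let $F_0\in\mathcal M_s(R)$ with $s>2$. If the design has an intercept and $g\ge(n/p)^{(3s-2)/(s-2)}$, then*

$$\mathcal R_n(F_0)\le C\left(\frac{Rp\,\ell}{n}\right)^{s/(2s+1)}.$$

For $g=n$, bounded $R$ and a design with an intercept, part (a) gives the contraction rate $(p/n)^{1/4}(\log n)^{3/8}$. When there are few covariates, the same posterior is faster.

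**Theorem 2.** *Assume B1–B4 and $F_0\in\mathcal G(R)$.*

*(a) Suppose that*

$$\Pi(K>k)\le\kappa e^{-k/\kappa}\quad\text{for all }k. \tag{2}$$

*Then, with $m=\lceil CR^2\ell\rceil$,*

$$\mathcal R_n(F_0)\le C\binom{p+m}{p}\frac{m(p\ell)^2}{n}.$$

*(b) Suppose that $p$, $R$ and $Q$ are fixed, and that the covariates are independent draws from $Q$, which has bounded support. Then $\mathcal R_n(F_0)=O(\ell^{p+2}/n)$.*

Condition (2) follows from Assumption A10 of HS. With $g=n$, part (b) is the setting of their Theorem 3, and it gives (1) with $t=p/2+1$. This is smaller than their exponent for every $p\ge1$.

### 3.3 Minimax lower bounds

For a class $\mathcal C$ and a random design $Q$, let

$$\mathcal R_n^*(\mathcal C)=\inf_{\hat f}\sup_{F_0\in\mathcal C}\mathbb E\,d^2(\hat f,f_0),$$

where the infimum is over all estimators of the conditional density.

**Theorem 3.** *Fix $a\in(0,1)$ and $s>2$. There are constants $c,C,R_0$ such that the following statements hold for all sufficiently large $n$.*

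*(a) If $p\ge n^a$ and $x=(1,z)$ with $z\sim N(0,I_{p-1})$, then*

$$\mathcal R_n^*(\mathcal G(1))\ge c\sqrt{p/n}.$$

*(b) If $p\ge C\log n$ and $R_0\le R\le(n/p)^{1-a}$, then for some design with an intercept*

$$\mathcal R_n^*(\mathcal G(R))\ge c\left(\frac{Rp\,(\log R)\sqrt{\log(n/p)}}{n}\right)^{1/2}.$$

*(c) If $p\ge n^{2/(2s+3)}$ and $R_0\le R\le(n/p)^{1-a}$, then for some design with an intercept*

$$\mathcal R_n^*(\mathcal M_s(R))\ge c\left(\frac{Rp\log R}{n}\right)^{s/(2s+1)}.$$

*(d) If $p\ge a\log n$, then $\mathcal R_n^*(\mathcal G(R_0))\ge c\,n^{-1+a/300}$ for some design with an intercept.*

A single choice of $g$, made without knowledge of $R$ or $s$, serves in all these regimes.

**Corollary 1.** *Assume B1–B3 and let $g=(n/p)^5$. Take worst cases over the class and over designs with an intercept.*

1. *For fixed $R$, the posterior risk on $\mathcal G(R)$ tends to zero if $p=o(n)$. Otherwise the risk of no estimator does.*
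2. *In the range of Theorem 3(b), and in that of Theorem 3(c) with $s\ge4$, the posterior risk is at most $C\{\log(n/p)/\log R\}^{1/2}$ times the minimax risk. It is minimax up to a constant if also $R\ge(n/p)^a$.*
3. *Under (2) and for fixed $R\ge R_0$, the posterior risk on $\mathcal G(R)$ is at most $n^{-1+o(1)}$ if $p=o(\log n)$. Otherwise no estimator attains this rate.*

The corollary follows by comparing the three theorems, because $\ell\le5\log(en/p)$ and B4 holds for every $R\le n/p$. For the last statement, note that $m=O(\log n)$, so $\log\binom{p+m}{p}\le p\log\{e(1+m/p)\}=o(\log n)$ when $p=o(\log n)$.

## 4 Concluding Remarks

The exponential dependence on $p$ in (1) reflects the problem only while $p$ is at most of order $\log n$. Beyond that point the worst-case rate is $(p/n)^{1/4}$ up to logarithms, and the repulsive $g$-prior attains it.

Some questions remain open. For bounded $R$, Theorem 1(a) and Theorem 3(b) differ by a factor $\{\log(n/p)\}^{1/4}$ in Hellinger distance. We do not claim that the power of the logarithm in Theorem 2(b) is optimal. Parts (b)–(d) of Theorem 3 use constructed designs, so particular designs may permit faster rates. Like HS, we assume known bounds on the error variances.

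## References

Bariletto, N., H. Nguyen, N. Ho, and A. Rinaldo (2026). On Bayesian softmax-gated mixture-of-experts models. arXiv:2604.20551.

Barron, A. R. (1994). Approximation and estimation bounds for artificial neural networks. *Machine Learning* 14, 115–133.

Barron, A. R. (1998). Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. In *Bayesian Statistics 6*.

Cao, Y., H. Qi, and H. Wang (2027). Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967.

Chong, M. C., H. D. Nguyen, and T. Nguyen (2024). Risk bounds for mixture density estimation on compact domains via the $h$-lifted Kullback–Leibler divergence. arXiv:2404.12586.

Do, D., L. Do, and X. Nguyen (2022). Strong identifiability and parameter learning in regression with heterogeneous response. arXiv:2212.04091.

Ghosal, S. and A. W. van der Vaart (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* 29, 1233–1263.

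Ghosal, S. and A. W. van der Vaart (2007). Convergence rates of posterior distributions for noniid observations. *Ann. Statist.* 35, 192–223.

Györfi, L., M. Kohler, A. Krzyżak, and H. Walk (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Hayashida, Y. and S. Sugasawa (2025). Repulsive $g$-priors for regression mixtures. arXiv:2512.16276.

Hayashida, Y. and S. Sugasawa (2026). Repulsive priors for controlling distributional overlap in Bayesian mixture models. arXiv:2612.28087.

Jiang, H. and A. Guntuboyina (2021). A nonparametric maximum likelihood approach to mixture of regression. arXiv:2108.09816.

Klusowski, J. M. and A. R. Barron (2017). Minimax lower bounds for ridge combinations including neural nets. arXiv:1702.02828.

Li, J. Q. and A. R. Barron (1999). Mixture density estimation. *Advances in Neural Information Processing Systems* 12.

Petralia, F., V. Rao, and D. B. Dunson (2012). Repulsive mixtures. *Advances in Neural Information Processing Systems* 25.

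Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Rakhlin, A., D. Panchenko, and S. Mukherjee (2005). Risk bounds for mixture density estimation. *ESAIM Probab. Stat.* 9, 220–229.

Shen, W. and S. Ghosal (2016). Adaptive Bayesian density regression for high-dimensional data. *Bernoulli* 22, 396–420.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, X. and Z. Li (2026). Sharp Hellinger risk of the multivariate Gaussian NPMLE. arXiv:2611.31728.

Xie, F. and Y. Xu (2020). Bayesian repulsive Gaussian mixture model. *J. Amer. Statist. Assoc.* 115, 187–203.

---

# Supplementary Material

## Notations

Let $\mathcal F_N$ be the set of mixing distributions with at most $N$ atoms, and write $d(F,F')=d(f_F,f_{F'})$. Covering numbers are denoted by $\mathcal N$, and $Q_n$ is the empirical distribution of the covariates. The pair $(x,Y)$ has $x\sim Q$ and $Y\mid x\sim f_0$. Put

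$$W(\mathcal A)=\int_{\mathcal A}\prod_{i=1}^n\frac{f_F(y_i\mid x_i)}{f_0(y_i\mid x_i)}\,\Pi(dF).$$

We write $W$ for the integral over all $F$, and set $\mathcal K=-\mathbb E\log W$.

*Censoring* at $T\ge1$ replaces a response by the symbol $*$ when its absolute value exceeds $T$. For a covariate distribution $Q'$, let $d^2_{Q',T}(F,F')$ be the $Q'$-average of the squared Hellinger distance between the censored conditional laws. The inequality $u+u_0\le2(\sqrt u-\sqrt{u_0})^2+3u_0$, applied to the masses at $*$, gives

$$d^2(F,F_0)\le2d^2_{Q,T}(F,F_0)+3\Pr(|Y|>T). \tag{S1}$$

If $F_0\in\mathcal G(R)$, then $Y$ is sub-Gaussian with scale $CR$. Hence, for $T=C_0R\sqrt\ell$ with $C_0$ a sufficiently large constant, B4 gives

$$\Pr(|Y|>T)\le\mathbb E[Y^21\{|Y|>T\}]\le CR^2/g\le Cp/n. \tag{S2}$$

## S1 Proof of Theorem 1

Lemmas S1 and S2 bound the marginal likelihood from below. Lemmas S3 and S4 control distant alternatives, and Lemma S5 combines the two bounds.

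### S1.1 Preliminary lemmas

**Lemma S1.** *Assume B1–B3 and $g\ge1$. For every $F_*=\sum_{k=1}^Nw_k\delta_{(\beta_k,v_k)}$ on $\Theta$ and every $y\in\mathbb R^n$,*

$$\log\frac{\prod_if_{F_*}(y_i\mid x_i)}{\int\prod_if_F(y_i\mid x_i)\,\Pi(dF)}\le CN(p\ell+\log N)+\frac Cg\left(n+\|y\|^2+\sum_k\|X\beta_k\|^2\right).$$

*Proof.* We may project the $\beta_k$ onto the row space of $X$. After adding atoms of weight zero at $\beta=0$, we may also assume $N\ge\kappa$. Put $\eta=1/(2g)$. Define a distribution $\Psi$ with $K=N$ by the following independent draws:

- $\omega=(1-\eta)w+\eta\omega'$, with $\omega'$ uniform on the simplex;
- $\beta_k'\sim N(\beta_k,\Sigma)$;
- $v_k'$ uniform on a subinterval of $V$ of length $\eta|V|$ that contains $v_k$.

By Jensen's inequality, the left side of the lemma is at most

$$\sum_i\mathbb E_\Psi\log\frac{f_{F_*}(y_i\mid x_i)}{f_F(y_i\mid x_i)}+\mathrm{KL}(\Psi\|\Pi).$$

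Let $r_{ik}=w_k\phi(y_i;x_i^\top\beta_k,v_k)/f_{F_*}(y_i\mid x_i)$. By the log-sum inequality, the $i$th summand is at most

$$\sum_kr_{ik}\,\mathbb E_\Psi\log\frac{\phi(y_i;x_i^\top\beta_k,v_k)}{(1-\eta)\phi(y_i;x_i^\top\beta_k',v_k')}\le C\eta\left\{1+y_i^2+\sum_k(x_i^\top\beta_k)^2\right\}+Cx_i^\top\Sigma x_i.$$

Since $\sum_ix_i^\top\Sigma x_i\le p$, the sum over $i$ satisfies the claimed bound.

It remains to bound $\mathrm{KL}(\Psi\|\Pi)$. The choice $K=N$ contributes at most $\kappa N\log N$. The weights have density $(N-1)!\,\eta^{1-N}$ under $\Psi$ and at least $\Gamma(\alpha)^{-N}/2$ under $\Pi$. Together with the variances, they contribute at most $CN(\ell+\log N)$. The $k$th coefficient contributes

$$\mathbb E_\Psi\,\mathrm{KL}\{N(\beta_k,\Sigma)\|N(0,gv_k'\Sigma)\}\le C(p\ell+\|X\beta_k\|^2/g).$$

The last contribution is $\mathbb E_\Psi\log(Z_N/h_N)$. Let $D_{kk'}$ denote the quadratic form inside $G$. We claim that

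$$Z_N/h_N\le C\max\left\{1,\ \max_{k<k'}\lambda/D_{kk'}\right\}.$$

Under B3(ii), this follows from $Z_N\le1$. Under B3(i), we have $\min(1,t/\lambda)\le G(t)/G(\lambda)\le1+t/\lambda$. The mean of $D_{12}$ under the prior without repulsion is at most $2\overline\sigma^2\lambda$. Hence $Z_N\le CG(\lambda)$, and the claim follows again.

The largest eigenvalue of $\Sigma^{1/2}A\Sigma^{1/2}$ is at least $\lambda/(gp)$. Under $\Psi$, therefore, $D_{kk'}\ge\lambda\xi^2/(gp)$ for a normal variable $\xi$ of variance 2. Whatever its mean, $\mathbb E|\xi|^{-1/2}\le C$. Thus

$$\mathbb E_\Psi\log\frac{Z_N}{h_N}\le C+4\log\left\{1+\sum_{k<k'}\mathbb E_\Psi(\lambda/D_{kk'})^{1/4}\right\}\le C(\ell+\log p+\log N).\qquad\square$$

For both classes of truths, $(n+\mathbb E\|y\|^2)/g\le CnR^2/g\le Cp$. Let $F_*\in\mathcal F_N$ be random and conditionally independent of $y$ given $X$. Then Lemma S1 gives

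$$\mathcal K\le\mathbb E\sum_i\mathrm{KL}\{f_0(\cdot\mid x_i)\|f_{F_*}(\cdot\mid x_i)\}+CN(p\ell+\log N)+\frac Cg\,\mathbb E\sum_k\|X\beta_k\|^2. \tag{S3}$$

The next lemma supplies an $F_*$ whose error does not involve $p$.

**Lemma S2.** *Let $T\ge1$, $N\ge2T$ and $\delta=T/N$. Let $\hat F$ be the empirical distribution of $N$ independent draws from $F_0$. For a fixed mixing distribution $H$, put $F_*=(1-\delta)\hat F+\delta H$. Then*

$$\mathbb E\iint f_0\log\frac{f_0}{f_{F_*}}\,dy\,dQ\le2\delta+C\iint\min\left(f_0,\frac1N\right)\left(1+\log_+\frac1{Tf_H}\right)dy\,dQ.$$

*Proof.* Fix $(x,y)$ and write

$$U=f_{\hat F},\qquad b=\frac{(2\pi\underline\sigma^2)^{-1/2}}N,\qquad L=\log_+\frac b{\delta f_H}\le C+\log_+\frac1{Tf_H}.$$

Since $f_{F_*}\ge(1-\delta)(U+\delta f_H)$, it suffices to prove

$$f_0\,\mathbb E\log\frac{f_0}{U+\delta f_H}\le C\min(f_0,b)(1+L).$$

If $f_0\le b$, the left side is at most $f_0L$.

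Suppose that $f_0>b$. The variable $U/b$ is a sum of independent variables in $[0,1]$, and $\mathbb EU=f_0$. So $\operatorname{Var}U\le bf_0$, and Chernoff's bound gives $\Pr(U<f_0/2)\le e^{-f_0/(8b)}$. Put $t=U/f_0-1$. We have $-\log(1+t)\le-t+t^2$ for $t\ge-1/2$, and $-t+t^2\ge0$ for $t<-1/2$. Therefore

$$\log\frac{f_0}{U+\delta f_H}\le-t+t^2+1\{U<f_0/2\}\{L+\log(f_0/b)\}.$$

Multiplying by $f_0$ and taking expectations gives the bound

$$b+f_0e^{-f_0/(8b)}\{L+\log(f_0/b)\}\le Cb(1+L).\qquad\square$$

After censoring, the whole model has small entropy, with no restriction on $K$ or on the coefficients.

**Lemma S3.** *Let $Q'$ be any covariate distribution, $T\ge1$, $N\ge1$ and $0<u\le1$.*

*(i) Every mixing distribution is within $d_{Q',T}$-distance $C\sqrt{T/N}$ of $\mathcal F_N$.*

*(ii) $\log\mathcal N(u,\mathcal F_N,d_{Q',T})\le CNp\log(4T/u)$.*

*Proof.* (i) Let $\hat F$ be the empirical distribution of $N$ draws from $F$. At each $(x,y)$,

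$$\mathbb E\left(\sqrt{f_{\hat F}}-\sqrt{f_F}\right)^2\le\operatorname{Var}(f_{\hat F})/f_F\le C/N.$$

The same bound holds for the mass at $*$. Hence $\mathbb E\,d^2_{Q',T}(\hat F,F)\le C(2T+1)/N$.

(ii) Clip $x^\top\beta$ to $[-B,B]$, where $B=T+\overline\sigma/u$. By Chebyshev's inequality, this moves a censored normal law by at most $\sqrt2u$ in Hellinger distance.

The clipped linear functions form a VC-subgraph class of index at most $p+2$ with envelope $B$. They therefore have a $u$-net in $L^2(Q')$ of size at most $(CB/u)^{Cp}$ (van der Vaart and Wellner, 1996, Theorem 2.6.7 and Lemmas 2.6.15 and 2.6.18). For variances in $V$, the Hellinger distance between $N(\mu,v)$ and $N(\mu',v')$ is at most $C(|\mu-\mu'|+|v-v'|)$, and censoring does not increase it. So $\mathcal F_1$ has a $Cu$-net of size at most $(CT/u)^{Cp}$.

Choose each atom from this net, and choose the weights from an $\ell_1$-net of the simplex of radius $u^2$ and size at most $(5/u^2)^N$. The squared Hellinger distance is jointly convex and is bounded by the $L^1$ distance, so this gives a $Cu$-net of $\mathcal F_N$. Rescaling $u$ finishes the proof. $\square$

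We use two published results.

**(T)** Let $P_0,P_1$ be products of $n$ probability measures, and let $\varrho^2$ be the average squared Hellinger distance between their factors. There is a test whose errors are at most $e^{-cn\varrho^2}$, under $P_0$ and under every product measure within distance $\varrho/18$ of $P_1$. The constant $c$ is absolute. This is due to Birgé and Le Cam; see Ghosal and van der Vaart (2007, Lemma 2).

**(E)** Let $\mathcal H$ be a class of functions bounded by $B$, and let the covariates be independent draws from $Q$. Then

$$\Pr\{\exists h\in\mathcal H:\|h\|_{L^2(Q)}>2\|h\|_{L^2(Q_n)}+u\}\le3\,\mathbb E\,\mathcal N\left(\tfrac{\sqrt2}{24}u,\mathcal H,L^2(Q_{2n})\right)e^{-nu^2/(288B^2)}.$$

See Györfi et al. (2002, Theorem 11.2).

**Lemma S4.** *There are constants $c_1,c_2>0$ with the following property. Let $0<r\le\sqrt2$, $T\ge1$ and $N\ge1$ satisfy*

$$\Pr(|Y|>T)\le r^2/6,\qquad Np\log(4T/r)\le c_2nr^2.$$

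*Let $\mathcal S$ be a nonrandom set of mixing distributions. Suppose that, for every finitely supported $Q'$ on the support of $Q$, each member of $\mathcal S$ is within $d_{Q',T}$-distance $c_1r$ of $\mathcal F_N$. Then, with probability at least $1-Ce^{-cnr^2}$,*

$$W\{F\in\mathcal S:d(F,F_0)>r\}\le e^{-cnr^2}.$$

*Proof.* Take $c_1=1/600$. By Lemma S3(ii), for each such $Q'$, every subset of $\mathcal S$ has a $4c_1r$-net of its own points of size at most $\exp(Cc_2nr^2)$.

By (S1), $d(F,F_0)>r$ implies $d_{Q,T}(F,F_0)>r/2$. We claim that, outside an event of probability $3e^{-cnr^2}$, all such $F\in\mathcal S$ satisfy $d_{Q_n,T}(F,F_0)>r/8$. For a fixed design this is immediate. For a random design, let $h_F(x)\le\sqrt2$ be the Hellinger distance between the censored laws of $F$ and $F_0$ at $x$. Since $\|h_F-h_{F'}\|_{L^2(Q')}\le d_{Q',T}(F,F')$, the claim follows from (E) with $u=r/4$ when $c_2$ is small.

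Now condition on $X$, so that $\Pi$ is fixed. Let $\mathcal A=\{F\in\mathcal S:d_{Q_n,T}(F,F_0)>r/8\}$. Apply (T) to the censored responses at each point of a $4c_1r$-net of $\mathcal A$, noting that $4c_1r\le r/144$. Let $\psi$ be the maximum of these tests. For small $c_2$, its errors under $F_0$ and under each $F\in\mathcal A$ are at most $e^{-cnr^2}$. By Fubini's theorem, $\mathbb E[(1-\psi)W(\mathcal A)\mid X]\le e^{-cnr^2}$. Markov's inequality completes the proof. $\square$

**Lemma S5.** *Let $r_0,\tau>0$. Suppose that, for each $r\in[r_0,\sqrt2]$, we have $W\{d(F,F_0)>r\}\le Ce^{-\tau r^2}$ with probability at least $1-Ce^{-\tau r^2}$. Then*

$$\mathcal R_n(F_0)\le r_0^2+C'(1+\mathcal K)/\tau.$$

*Proof.* For such $r$,

$$\mathbb E\,\Pi(d>r\mid y,X)\le2Ce^{-\tau r^2/2}+\Pr\{\log(1/W)>\tau r^2/2\}.$$

Integrate with respect to $r^2$, and use $\mathbb E\log_+(1/W)=\mathcal K+\mathbb E\log_+W\le\mathcal K+\mathbb EW=\mathcal K+1$. $\square$

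### S1.2 Proof of the theorem

We treat the three bounds together.

- For part (a) with an intercept, let $T=C_0R\sqrt\ell$ and $S=T$.
- For part (a) without an intercept, let $T=C_0R\sqrt\ell$ and $S=T^3$.
- For part (b), let $S=T=R(Rp\ell/n)^{-1/(2s+1)}$.

Put $\epsilon^4=Sp\ell/n$. In each case the claim is $\mathcal R_n\le C\epsilon^2$, and in part (b) we have $\epsilon^2=(R/T)^s$. We may assume $\epsilon\le1$. Then

$$T\le n/p\le g,\qquad\epsilon^2\ge p/n\ge1/g.$$

The integer $N=\lceil2S/\epsilon^2\rceil$ satisfies $Np\ell\le3n\epsilon^2$ and $\log N\le C\ell$.

*Marginal likelihood.* We apply Lemma S2, with $\hat F$ drawn independently of the data. All atoms of $H$ have variance $\overline\sigma^2$.

In part (a) with an intercept, let $H$ be uniform on the coefficients $k\beta^\circ$, for integers $|k|\le T$. Then $\log_+\{1/(Tf_H)\}\le C(1+y^21\{|y|>T\})$. By (S2), the bound in Lemma S2 is at most $C(T/N+p/n)\le C\epsilon^2$.

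Without an intercept, let $H$ be concentrated at $\beta=0$. Then $\log_+\{1/(Tf_H)\}\le C(1+y^2)$, and the bound is at most $C(T^3/N+p/n)\le C\epsilon^2$.

In part (b), let $j_*$ be the least integer $j\ge0$ with $2^{j(s-2)/2}\ge T$. For $0\le j\le j_*$, let $H_j$ be uniform on the coefficients $t\beta^\circ$ with

$$t\in2^{js/2}\mathbb Z\cap[-2^jT,2^jT].$$

Take $H$ proportional to $\sum_{j\le j_*}2^{-j}H_j$. Each $H_j$ has at most $2T2^{-j(s-2)/2}+1$ atoms. So $H$ has at most $CT$ atoms, and all of them satisfy $|t|\le2T^{s/(s-2)}$.

If $|y|\le2^jT$ with $j\le j_*$, then $y$ is within $2^{js/2}$ of the $j$th grid, and $\log_+\{1/(Tf_H)\}\le C2^{js}$. If $|y|>2^{j_*}T$, the atom at zero gives the bound $Cy^2\le C|y/T|^s$. Taking the least admissible $j$, we obtain for every $y$

$$\log_+\{1/(Tf_H)\}\le C(1+|y/T|^s).$$

The bound in Lemma S2 is therefore at most $C(T/N+\mathbb E|Y/T|^s)\le C\epsilon^2$.

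In all cases, $F_*$ has at most $CN$ atoms. A sampled atom satisfies $\mathbb E\|X\beta\|^2/g\le nR^2/g\le\kappa p$. An atom of $H$ satisfies $\|X\beta\|^2/g\le nT^2/g\le Cp\ell$ in part (a), and $\|X\beta\|^2/g\le4nT^{2s/(s-2)}/g\le4p$ in part (b). Hence (S3) gives

$$\mathcal K\le Cn\epsilon^2+CNp\ell\le Cn\epsilon^2.$$

*Distant alternatives.* In all cases, $\Pr(|Y|>T)\le C\epsilon^2$. Let $M\epsilon\le r\le\sqrt2$, and let $\mathcal S$ be the set of all mixing distributions. By Lemma S3(i), the approximation condition of Lemma S4 holds with $N_r\le CT/r^2$ atoms. Moreover,

$$N_rp\log(4T/r)\le CTp\ell/r^2\le Cn\epsilon^4/r^2\le CM^{-4}nr^2.$$

So Lemma S4 applies when $M$ is a large constant. Lemma S5, with $r_0=M\epsilon$ and $\tau=cn$, gives $\mathcal R_n\le C\epsilon^2$. $\square$

## S2 Proof of Theorem 2

Put $N_m=(m+1)\binom{p+m}{p}$.

**Lemma S6.** *Let $\mathcal X\subset\mathbb R^p$, $T\ge1$ and $\mathcal B=\{\beta:\sup_{x\in\mathcal X}|x^\top\beta|\le T\}$. Let $m\ge CT^2$ be an integer. For every $F$ there is an $F'\in\mathcal F_{N_m}$, supported on $\mathcal B\times V$, such that*

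$$\sup_{x\in\mathcal X}\|f_F(\cdot\mid x)-f_{F'}(\cdot\mid x)\|_1\le2F(\beta\notin\mathcal B)+Ce^{-cm}.$$

*Proof.* Move the mass outside $\mathcal B$ to $\beta=0$, which accounts for the first term. After projection onto the span of $\mathcal X$, the set $\mathcal B$ is compact. By Carathéodory's theorem, some $F'$ with at most $N_m$ atoms in $\mathcal B\times V$ matches the integrals of all polynomials of degree at most $m$ in $\beta$ and at most $m$ in $v=\sigma^2$.

For $|\mu|\le T$, write

$$\phi(y;\mu,v)=\frac1{2\pi}\int e^{-ity}\,e^{it\mu}\,e^{(\overline\sigma^2-v)t^2/2}\,e^{-\overline\sigma^2t^2/2}\,dt.$$

Replace the third exponential by the first $m+1$ terms of its series. A standard normal $Z$ satisfies $\mathbb E(Z^2/2)^j\le j!$, so the error is at most $C\sum_{j>m}(1-\underline\sigma^2/\overline\sigma^2)^j$. Next do the same for $e^{it\mu}$. The further error is at most

$$\int\frac{|tT|^{m+1}}{(m+1)!}e^{-\underline\sigma^2t^2/2}\,dt\le(CT/\sqrt m)^{m+1}.$$

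With $\mu=x^\top\beta$, the resulting polynomial has the same integral under both measures. Hence the densities differ by at most $Ce^{-cm}$, uniformly in $y$. Integrate this over $|y|\le2\sqrt m$, and use the normal tail bound elsewhere. $\square$

*Marginal likelihood.* We may assume $p^2\le n$ and $R^2\le n$. Otherwise part (a) is trivial, and part (b) concerns only large $n$. Then $g\ge\sqrt n$, so $\log n\le2\ell$.

Apply Lemma S6 to $F_0$, with $\mathcal X=\{x_1,\dots,x_n\}$, $T=C_0R\sqrt\ell$ and $m=\lceil CR^2\ell\rceil$. A union bound gives $\mathbb E\,F_0(\beta\notin\mathcal B)\le2ne^{-C_0^2\ell}$. Put

$$F_*=(1-n^{-6})F'+n^{-6}\delta_{(0,\overline\sigma^2)}.$$

For large enough constants,

$$\mathbb E\max_i\|f_0(\cdot\mid x_i)-f_{F_*}(\cdot\mid x_i)\|_1\le Cn^{-6},\qquad\log_+(f_0/f_{F_*})\le C(1+\log n+y^2).$$

For positive $u,v$ we have $u\log(u/v)\le(u-v)_+\{1+\log_+(u/v)\}$. Since $(f_0-f_{F_*})_+\le f_0$, the Cauchy–Schwarz inequality bounds the first term of (S3) by $Cn\cdot n^{-3}(1+\log n+R^2)\le C$.

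Each atom satisfies $\|X\beta\|^2/g\le nT^2/g\le Cp\ell$. Also $\log N_m\le(p+1)\log(m+1)\le Cp\ell$, because $R^2\le\kappa g$. Thus

$$\mathcal K\le CN_mp\ell. \tag{S4}$$

*Part (a).* Let $Mp\ell/n\le r^2\le2$, so that $\log(4T/r)\le C\ell$. Take $N_r=\lfloor cnr^2/(p\ell)\rfloor$, with $c$ small and then $M$ large. By (S2), Lemma S4 applies to $\mathcal S=\mathcal F_{N_r}$. Condition (2) gives $\mathbb EW(\mathcal S^c)\le\kappa e^{-N_r/\kappa}$. By Markov's inequality, the hypothesis of Lemma S5 holds with $\tau=cn/(p\ell)$. The result follows from (S4).

*Part (b).* Constants may now also depend on $p$, $R$ and $Q$. Let $\mathcal X$ be the support of $Q$, and put $\|\beta\|_*=\sup_{x\in\mathcal X}|x^\top\beta|$. On the span of $\mathcal X$, this norm is equivalent to $\{\int(x^\top\beta)^2dQ\}^{1/2}$.

Apply Hoeffding's inequality to the entries of $X^\top X/n$. For some $c_3>0$, outside an event of probability $Ce^{-cn}$, we have $\|X\beta\|^2\ge2c_3n\|\beta\|_*^2$ for all $\beta$. It follows that, for each $\beta$, at least $c_3n$ indices satisfy $(x_i^\top\beta)^2\ge c_3\|\beta\|_*^2$.

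Let $M\ell^{p+2}/n\le r^2\le2$ with $M$ large, and define

$$\mathcal S=\left\{F:F\left(\|\beta\|_*>T/\sqrt{c_3}\right)\le c_1^2r^2/4\right\}.$$

By Lemma S6, with $T/\sqrt{c_3}$ in place of $T$ and a degree of order $\ell$, the approximation condition of Lemma S4 holds with $N\le C\ell^{p+1}$. So Lemma S4 applies to $\mathcal S$.

For the complement, consider the number of indices with $|y_i|>T$. Outside the exceptional event above, its conditional mean under any $F\notin\mathcal S$ is at least $c_4nr^2$, where $c_4=c_3c_1^2/8$. Under $F_0$ it is binomial with bounded mean, by (S2). By Chernoff's bounds, the test that rejects when this number exceeds $c_4nr^2/2$ has errors at most $Ce^{-cnr^2}$.

As in Lemma S4, we conclude that $W(\mathcal S^c)\le e^{-cnr^2}$ with probability at least $1-Ce^{-cnr^2}$. Lemma S5 with $\tau=cn$, together with (S4), proves the claim. $\square$

## S3 Proof of Theorem 3

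All components in this section have variance $\underline\sigma^2$. We rescale the response so that $\underline\sigma=1$, which changes $R$ by a constant factor.

**Lemma S7.** *Let $\{f_b\}$ be a finite family, let $b\sim\mu$, and let $I$ be the mutual information between $b$ and one observation. Suppose that $\mu(\mathcal E)\ge3/4$ and that*

$$\mu\{b':d(f_b,f_{b'})<2u\}\le e^{-\Lambda}\quad\text{for every }b\in\mathcal E.$$

*If $nI+1\le\Lambda/4$, then every estimator has maximal risk at least $u^2/2$ on the family.*

*Proof.* If $b$ were independent of the data, the event $\{b\in\mathcal E,\ d(\hat f,f_b)<u\}$ would have probability at most $e^{-\Lambda}$, by the triangle inequality. The information in the sample is at most $nI$. By data processing, as in Fano's inequality, the actual probability of the event is at most $(nI+\log2)/\Lambda\le1/4$. Hence $d(\hat f,f_b)\ge u$ with probability at least $1/2$. $\square$

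### S3.1 Gaussian covariates

We prove part (a). Let $q=p-1$ and $N=\lceil100\sqrt{n/p}\rceil$. Under $\mu$, let $b_1,\dots,b_N$ be independent and uniform on $\{\pm q^{-1/2}\}^q$. Define

$$f_b(y\mid x)=\frac1N\sum_{k=1}^N\phi(y;\rho z^\top b_k,1).$$

Here $\rho\le1/4$ is a constant small enough that these mixtures belong to $\mathcal G(1)$ in the original units.

*Information.* Let $\bar f=\mathbb E_\mu f_b$. Jensen's inequality gives $1/\bar f\le\mathbb E_\mu\{1/\phi(y;\rho z^\top b_2,1)\}$. Therefore

$$I\le\iint\frac{\operatorname{Var}_\mu f_b}{\bar f}\,dy\,dQ\le\frac1N\,\mathbb E\exp\left[\rho^2\{z^\top(b_1-b_2)\}^2\right]\le\frac{\sqrt2}N.$$

*Separation.* The conditional mean of $\cos y$ under $f_b$ is $e^{-1/2}N^{-1}\sum_k\cos(\rho z^\top b_k)$. The $L^2(Q)$ distance between two such means is at most $2d(f_b,f_{b'})$. For unit vectors $v,v'$,

$$\mathbb E\cos(\rho z^\top v)\cos(\rho z^\top v')=e^{-\rho^2}\cosh(\rho^2\langle v,v'\rangle).$$

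Every power of $\langle v,v'\rangle$ is a positive semidefinite kernel. Put $j=\lceil4/a\rceil$ and keep only the power $2j+2$ in the series of $\cosh$. Dropping the nonnegative off-diagonal terms within $b$ and within $b'$, we obtain

$$d^2(f_b,f_{b'})\ge\frac c{N^2}\left(N-\sum_{k,l}\langle b_k,b_l'\rangle^{2j+2}\right). \tag{S5}$$

Let $\mathcal E$ be the event that $|\langle b_k,b_l\rangle|\le q^{-1/4}$ for all $k\ne l$. Hoeffding's inequality gives $\mu(\mathcal E^c)\le N^2e^{-\sqrt q/2}\to0$.

Fix $b\in\mathcal E$. For large $n$, the Gram matrix of the tensors $b_k^{\otimes j}$ has norm at most $1+Nq^{-j/4}\le2$. So every unit vector $v$ satisfies

$$\sum_k\langle b_k,v\rangle^{2j+2}\le2\max_k\langle b_k,v\rangle^2.$$

Call $l$ *close* if $\max_k|\langle b_k,b_l'\rangle|>1/4$. Under $b'\sim\mu$ these events are independent, and each has probability at most $2Ne^{-q/32}$. If fewer than $N/4$ indices are close, the double sum in (S5) is at most $5N/8$, and so $d^2(f_b,f_{b'})\ge c/N$. For large $n$, the other case has probability at most

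$$2^N(2Ne^{-q/32})^{N/4}\le e^{-Nq/200}.$$

Our choice of $N$ gives $\sqrt2n/N+1\le Nq/800$. Lemma S7 yields a risk of at least $c/N\ge c'\sqrt{p/n}$. $\square$

### S3.2 A least favourable design

The remaining parts use one construction. The observations fall into $J$ groups, and each nonzero component produces large responses in a single group.

**Proposition S1.** *Let $q=\lfloor(p-1)/2\rfloor$, let $J\ge2$ be an integer, and let $0<\delta\le1/J$, $\rho\ge10^7$ and $T\ge40\rho\sqrt{\log(1/\delta)}$. Suppose that, for a small absolute constant $c_5$,*

$$\log\max(J,T)\le q/100,\qquad n\delta\le c_5JTp\log\rho. \tag{S6}$$

*Then there are a design with an intercept and a finite family of mixtures whose minimax risk is at least $\delta/80$. Under each member, $\beta=0$ with probability $1-J\delta$, and otherwise*

$$|x^\top\beta|\le2T|U|+1.1\rho|Z|. \tag{S7}$$

*Here $Z\sim N(0,1)$ is independent of $U$, and $|U|\le1$, $\Pr(U=1)=1/J$ and $\mathbb E[e^{qU^2/4}\mid U\ne1]\le3$.*

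*Proof.* *Construction.* Put $m=\lfloor T/100\rfloor$ and $N=Jm$. There are unit vectors $u_1,\dots,u_{\max(J,m)}$ in $\mathbb R^q$ such that

$$|\langle u_j,u_{j'}\rangle|\le\frac14\quad(j\ne j'),\qquad\frac1{J(J-1)}\sum_{j\ne j'\le J}e^{q\langle u_j,u_{j'}\rangle^2/4}\le3.$$

To see this, take independent normalized sign vectors. The first property fails with probability at most $e^{q/50-q/32}<1/2$. Each term in the second has mean at most $\sqrt2$, so that property also fails with probability less than $1/2$.

Let $x=(1,u,z)$, where $u$ is uniform on $\{u_1,\dots,u_J\}$ and $z\sim N(0,I_q)$ is independent of $u$. Add an unused coordinate if $p$ is even.

Let $\mathcal C$ be a maximal $100$-separated subset of the ball of radius $\rho/10$ about the origin in $\mathbb R^q$. Comparing volumes gives $|\mathcal C|\ge(\rho/1000)^q$. Under $\mu$, let $b_{jk}$, for $j\le J$ and $k\le m$, be independent and uniform on $\mathcal C$. Define

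$$t_k=T+100k\in[T,2T],\qquad\gamma_{jk}=\rho u_k+b_{jk},\qquad\beta_{jk}=(0,t_ku_j,\gamma_{jk}).$$

The mixture $f_b$ gives weight $J\delta/N$ to each $\beta_{jk}$ and the remaining weight to $\beta=0$. Since $0.9\rho\le\|\gamma_{jk}\|\le1.1\rho$, (S7) holds with $U=\langle u,u_j\rangle$.

*Separation.* Let $\Delta=\{(j,k):b_{jk}\ne b_{jk}'\}$, and suppose that $|\Delta|\ge N/2$. Consider the event

$$\mathcal A=\bigcup_{(j,k)\in\Delta}\left\{u=u_j,\ |y-t_k-z^\top\gamma_{jk}|\le1,\ y\ge3T/4\right\}.$$

Given $u$ and the component, $y$ is normal with variance at most $4\rho^2$. It deviates from its mean by $T/4$ in a given direction with probability at most $e^{-T^2/(128\rho^2)}\le\delta/2000$.

Under $f_b$, the component is $(j,k)$ and $u=u_j$ with probability $\delta/N$. If $(j,k)\in\Delta$, the event $\mathcal A$ then has conditional probability at least $0.68-\delta/2000$. Thus $P_b(\mathcal A)\ge0.6\,\delta|\Delta|/N$.

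Now work under $f_{b'}$. When $u=u_j$, the zero component and the components $(j',k')$ with $j'\ne j$ have mean at most $T/2$. Together these cases contribute at most $\delta/2000$ to $P_{b'}(\mathcal A)$. With $\zeta\sim N(0,1)$ denoting the noise, the other cases contribute at most

$$\frac\delta N\sum_{(j,k)\in\Delta}\sum_{k'=1}^m\Pr\left\{\left|100(k'-k)+z^\top(\gamma_{jk'}'-\gamma_{jk})+\zeta\right|\le1\right\}.$$

For $k'=k$, the standard deviation is at least $100$, so the probability is at most $0.01$. For $k'\ne k$, we have $\rho\le\|\gamma_{jk'}'-\gamma_{jk}\|\le2\rho$. The centred normal variable then has density at most $3\phi(\cdot;0,9\rho^2)$, and these probabilities sum to at most

$$12\sum_{i\ge1}\phi(99i;0,9\rho^2)\le6/99.$$

Hence $P_{b'}(\mathcal A)\le0.1\,\delta|\Delta|/N$, and

$$d^2(f_b,f_{b'})\ge\left\{\sqrt{P_b(\mathcal A)}-\sqrt{P_{b'}(\mathcal A)}\right\}^2\ge\delta/10.$$

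For each $b$, the event $|\Delta|<N/2$ has $\mu$-probability at most $2^N|\mathcal C|^{-N/2}\le e^{-\Lambda}$, where $\Lambda=Nq(\log\rho)/4$.

*Information.* Let $\tilde f_b$ be the equally weighted mixture of the $N$ nonzero components, and let $\bar f=\mathbb E_\mu\tilde f_b$. Then $\operatorname{Var}_\mu\tilde f_b\le\bar f/N$, so Jensen's inequality gives

$$\mathbb E_\mu\,\tilde f_b\log\frac{\tilde f_b}{\bar f}\le\bar f\log\left(1+\frac1{N\bar f}\right)\le\min\left(\frac1N,\sqrt{\frac{\bar f}N}\right).$$

The marginal density $\int\bar f\,dQ$ is a mixture of normal densities with means in $[-2T,2T]$ and standard deviations in $[0.9\rho,2\rho]$. For $|y|>4T$ it is at most $\rho^{-1}e^{-y^2/(32\rho^2)}$. By joint convexity of the Kullback–Leibler divergence and concavity of the square root,

$$I\le J\delta\left(\frac{8T}N+C\sqrt{\frac\rho N}\,e^{-T^2/(4\rho^2)}\right)\le C\delta.$$

The last step uses $N\ge JT/200$, $T\ge\rho$ and $e^{-T^2/(4\rho^2)}\le\delta\le1/J$.

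By (S6), $nI+1\le\Lambda/4$. Lemma S7, with $\mathcal E$ the whole family and squared separation $\delta/10$, completes the proof. $\square$

### S3.3 Proof of parts (b)–(d)

If $T=40\rho\sqrt{\log(1/\delta)}$, the family in Proposition S1 lies in $\mathcal G(240\rho)$. Indeed, (S7) gives $\{x^\top\beta/(120\rho)\}^2\le U^2\log(1/\delta)+Z^2/4$ on the nonzero components. Since $J\delta\le1$ and $\log J\le q/4$,

$$\mathbb E\,e^{\{x^\top\beta/(120\rho)\}^2}\le1+\sqrt2\,\mathbb E\left[(J\delta)^{1-U^2}J^{U^2}\right]\le1+4\sqrt2<16.$$

Jensen's inequality for the fourth root gives the claim.

*Part (b).* Take this value of $T$, with $\rho=R/240$, $\delta=1/J$ and

$$J=\lceil M\sqrt\Xi\rceil,\qquad\Xi=\frac n{Rp(\log R)\sqrt{\log(n/p)}}\ge c(n/p)^{a/2}.$$

For a large constant $M$, we have $J\ge2(n/p)^{a/4}$, and hence $T\ge cR\sqrt{\log(n/p)}$. Then $J^2Tp\log\rho\ge cM^2n$, which gives the second condition of (S6). The first holds when $p\ge C\log n$, because $\log\max(J,T)=O(\log n)$. The risk is at least $1/(80J)\ge c\,\Xi^{-1/2}$.

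*Part (c).* Take $\delta=1/J$ and $T=C_s\rho J^{1/s}$, where $C_s$ is chosen so that $C_sJ^{1/s}\ge40\sqrt{\log J}$ for all $J\ge2$. If $J\le p^{s/2}$, then

$$\mathbb E|U|^s\le1/J+Cq^{-s/2}\le C/J.$$

By (S7), the family then lies in $\mathcal M_s(C_s'\rho)$, where $C_s'$ depends only on $s$. Set

$$\rho=R/C_s',\qquad J=\left\lceil M\left(\frac n{Rp\log R}\right)^{s/(2s+1)}\right\rceil.$$

The ratio in parentheses is bounded below, because $R\le(n/p)^{1-a}$. For a large constant $M$, we therefore have $J\ge2$ and $J^2Tp\log\rho\ge cM^2n$, which gives the second condition of (S6).

Now take $R_0$ large relative to $M$. Then $J\le(n/p)^{s/(2s+1)}\le p^{s/2}$, where the last step uses $p\ge n^{2/(2s+3)}$. The first condition of (S6) holds for large $n$. The risk is at least $1/(80J)$, which has the stated order.

*Part (d).* Take $\rho=10^7$, $J=\lfloor n^{a/300}\rfloor$, $\delta=J/n$ and $T=40\rho\sqrt{\log(1/\delta)}$. For large $n$, we have $\delta\le1/J$, $\log J\le p/300\le q/100$ and $\log T=O(\log\log n)$. Also $n\delta=J\le c_5JTp\log\rho$. So (S6) holds, and the risk is at least $J/(80n)\ge c\,n^{-1+a/300}$. $\square$
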